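# The Rank of an Integral Vertex of a Linear Program with Noisy Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a polytope inside the unit hypercube, the best integral vertex can be found in polynomial time whenever only polynomially many vertices are ranked ahead of it. We ask how much more noise this condition tolerates than plain linear programming does.

For every such polytope and independent costs, we show that the probability that the LP misses a planted integral vertex is at most the probability that more than $M$ vertices beat or tie it under stronger noise, plus $M\pi^\theta$. Here $\pi$ is the largest probability that a single vertex beats or ties it, and $\theta$ measures the added noise. We also prove a Gaussian version, and show that both exponents are optimal. Consequently, for LDPC codes with expansion above $2/3$ on the binary symmetric channel, a subexponential list of best vertices has the same noise threshold as the single best vertex.

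Without a planted solution, we show that independent Gaussian or bounded noise of scale $\sigma$ is unlikely to increase the integrality gap by much more than $\sigma\sqrt{n\log M}$ while leaving at most $M$ vertices ahead of the best integral one. Our results bound ranks, not running times.

## 1 Introduction

Sort the vertices of a polytope $P\subseteq[0,1]^n$ by their cost $c^Tx$. An LP relaxation solves its integer program when an integral vertex comes first. Lindgren, Dimakis, and Klivans [13] showed that much less is needed: if the best integral vertex is among the first $M$, coordinate branching finds it with $O(M)$ LP calls. This extended the facet guessing decoder of Dimakis, Gohari, and Wainwright [6].

In decoding and MAP inference, the costs are noisy observations. The LP succeeds up to some noise level, after which the true solution starts to move down the list. In this paper we ask how fast it moves. Is there a range of noise levels in which the LP fails, but the solution is still among the top $\mathrm{poly}(n)$ vertices? The follow-up paper [14] estimates a version of this rank experimentally. We know of no earlier bound that holds for general relaxations.

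**Our results:** We summarize the results informally. They require no symmetry of $P$ and no bound on its number of facets.

**Planted solutions:** Suppose an integral vertex is sent over a binary symmetric channel (BSC) or a Gaussian channel. We show that a list of $M$ vertices is worth at most a fraction of about $\log M/\log(1/\pi)$ of the signal strength (Theorems 1 and 2). Here $\pi$ is the largest probability that one fixed vertex beats or ties the planted one. Signal strength means $\log(1/p)$ for crossover probability $p$, and $1/\sigma^2$ for noise variance $\sigma^2$.

Polynomial lists therefore do not move the threshold if $\pi=n^{-\omega(1)}$. They can move it if $\pi$ is only polynomially small. For LDPC codes on sufficiently good expanders, the rank on the BSC goes from $1$ to $e^{\Omega(n)}$ as the noise passes the LP threshold. This remains true after any fixed set of valid cuts is added (Corollary 7).

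**Integrality gaps:** In graphical models the MAP solution often differs from the ground truth. For this setting we allow an arbitrary cost vector, perturbed by independent Gaussian or bounded noise of scale $\sigma$. If the noise raises the integrality gap by $\Delta\gg\sigma\sqrt n$, then, outside an event of small probability, it puts $\exp(\Omega(\Delta^2/\sigma^2n))$ fractional vertices ahead of every integral one (Theorem 8).

**Earlier work:** The closest work on LP decoding concerns other ways to strengthen the decoder. Bazzi and Audah [1] show that, for suitable expander codes, neither redundant checks nor a sublinear number of help bits improves the threshold. They compare nearby noise levels using a technique from [2]. Ghazi and Lee [11] show that a linear number of Sherali–Adams rounds improves the correctable error fraction of random LDPC codes by at most a constant factor. These arguments depend on the Tanner graph and do not count vertices.

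For lists of codewords, Pernice, Sprumont, and Wootters [16] use sharp thresholds in the style of [18] to turn worst-case list decodability of a linear code of large distance into reliable unique decoding. See [12] for general codes. Our inequalities need only the typical list size, and the list may contain fractional points.

Near-optimal points of Gaussian fields are studied in [5, 7, 17]. For centered Gaussian costs, Theorem 8 is in the spirit of the multiple peaks and level set results of [5, 7]. It also covers arbitrary means and bounded noise.

Our main tool is Lemma 3. Its special case in which $D$ is the whole cube is a classical inequality of reliability theory [3, 4]. We show that the inequality survives intersection with an arbitrary monotone event of the opposite direction. This lets us take a union bound over all vertices while paying for only $M$ of them. Bounding a probability by modifying the configuration and counting preimages is a familiar idea; see, for example, [15].

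## 2 Definitions and Setup

Let $P\subseteq[0,1]^n$ be a polytope with vertex set $V(P)$, where $|V(P)|\ge2$, and let $x^*$ be an integral vertex. Wherever $x^*_i=1$, replace $x_i$ by $1-x_i$ and $c_i$ by $-c_i$. This preserves cost differences, so we assume that $x^*=0$.

**Definition.** A *rival* is a vertex $v\ne0$ with $c^Tv\le0$. It is *strict* if $c^Tv<0$. We write $N(c)$ for the number of rivals, and say that the LP *fails* if $N(c)\ge1$.

Thus $N(c)\le M$ says that $x^*$ is among the $M+1$ best vertices however ties are broken. For a random cost vector $c$, put
$$\pi=\max_{v\in V(P)\setminus\{0\}}\Pr[c^Tv\le0],\qquad d=\min_{v\in V(P)\setminus\{0\}}\frac{\|v\|_1^2}{\|v\|_2^2}.$$
In coding theory, $d$ is called the minimum Gaussian pseudoweight.

On $\mathrm{BSC}(p)$, the costs are independent, and $c_i$ is $-1$ with probability $p$ and $+1$ otherwise. On the Gaussian channel, $c=\mathbf 1+\sigma g$ for a standard normal vector $g$. Up to positive scaling, these are the log-likelihood costs of LP decoding [8].

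A set is an *up-set* if it is closed under increasing coordinates, and a *down-set* if it is closed under decreasing them. All sets below are Borel. The hypercube enters our proofs through one observation: every vertex is nonnegative. Hence $\{c:c^Tv\le0\}$ is a down-set and $\{c:N(c)\le M\}$ is an up-set.

## 3 The rank of a planted vertex

Throughout, $M\ge1$ is a real number.

**Theorem 1.** *Let $c$ and $c'$ each have independent coordinates, with distribution functions $F_i$ and $F_i'$. Suppose that $F_i'\ge F_i^{1-\theta}$ for all $i$, where $0<\theta<1$. Then, with $\pi$ computed for $c$,*
$$\Pr[N(c)\ge1]\le\Pr[N(c')>M]+M\pi^\theta .$$
*The same holds if $N$ counts only strict rivals on both sides.*

For $\mathrm{BSC}(p)$ and $\mathrm{BSC}(q)$ with $p<q$, the hypothesis holds with $\theta=1-\log q/\log p$.

**Theorem 2.** *For the Gaussian channel and $0<\sigma<\sigma'$,*
$$\Pr[N(\mathbf 1+\sigma g)\ge1]\le\Pr[N(\mathbf 1+\sigma' g)>M]+M\exp\Big(-\frac d2\Big(\frac1{\sigma^2}-\frac1{\sigma'^2}\Big)\Big).$$

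So after $1/\sigma^2$ is increased by $(2/d)\ln(M/\varepsilon)$, the plain LP does as well as the list did, up to an additive $\varepsilon$ in the error probability.

Each theorem rests on a lemma about monotone sets. We write $|\cdot|$ for Lebesgue measure. Fix $0<\theta<1$ and let $\gamma=1/(1-\theta)$. For $H\subseteq(0,1)^n$, define
$$H^+=\{u\in(0,1)^n:(u_1^\gamma,\dots,u_n^\gamma)\in H\}.$$

**Lemma 3.** *If $H$ is a down-set and $D$ is an up-set in $(0,1)^n$, then*
$$|H\cap D|\le|H|^\theta\,|H^+\cap D|.$$

*Proof.* We use induction on $n$. For $n=0$ the space is one point of measure $1$, and the claim is immediate. Let $n\ge1$. We may assume $|H|>0$.

A subscript $s$ denotes the slice on which the last coordinate equals $s$. Put $h(s)=|H_s|$ and $r(t)=|(H^+\cap D)_t|$. If $s\le t\le s^{1-\theta}$, then $D_s\subseteq D_t$. Also $t^\gamma\le s$, so $(H_s)^+\subseteq(H_{t^\gamma})^+=(H^+)_t$. The induction hypothesis therefore gives
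$$|H_s\cap D_s|\le h(s)^\theta\,r(t)\qquad\text{whenever } s\le t\le s^{1-\theta}.\tag{1}$$

We now choose $t$ as a function of $s$. Let
$$G(s)=\frac1{|H|}\int_0^sh,\qquad T(s)=s^{1-\theta}G(s)^\theta .$$
Since $h$ is nonincreasing, $s\le G(s)\le1$. Hence $s\le T(s)\le s^{1-\theta}$, and $T$ is an increasing, locally Lipschitz bijection of $(0,1)$. Writing $y=G(s)/s$, we have for almost every $s$
$$T'(s)=y^\theta+\theta y^{\theta-1}\big(G'(s)-y\big)\ge G'(s)^\theta=\frac{h(s)^\theta}{|H|^\theta}.$$
The inequality holds because the concave function $z\mapsto z^\theta$ lies below its tangent at $y$. Taking $t=T(s)$ in (1) and integrating,
$$|H\cap D|\le|H|^\theta\int_0^1r(T(s))\,T'(s)\,ds=|H|^\theta\,|H^+\cap D|.\qquad\square$$

*Proof of Theorem 1.* Realize both cost vectors as functions of a uniform $u\in(0,1)^n$, by setting $c_i(u_i)=\inf\{z:F_i(z)\ge u_i\}$ and likewise for $c'$. These functions are nondecreasing. For $z=c_i(u_i^\gamma)$ we have $F_i(z)\ge u_i^\gamma$, and so $F_i'(z)\ge u_i$. Hence
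$$c_i'(u_i)\le c_i(u_i^\gamma).\tag{2}$$

For a vertex $v\neq0$, let $H_v$ and $H_v'$ be the sets of $u$ for which $v$ is a rival under $c$ and $c'$, respectively. Then $H_v$ is a down-set with $|H_v|\le\pi$. By (2) and $v\ge0$, we have $H_v^+\subseteq H_v'$. The set $D=\{u:N(c'(u))\le M\}$ is an up-set, so Lemma 3 gives
$$\Pr[N(c)\ge1]\le1-|D|+\sum_v|H_v\cap D|\le1-|D|+\pi^\theta\sum_v|H_v'\cap D|.$$
Each point of $D$ lies in at most $M$ of the sets $H'_v$, so the last sum is at most $M$. The argument for strict rivals is identical. $\square$

**Lemma 4.** *Let $g$ be standard normal, let $u\ge0$ be a unit vector, and let $D\subseteq\mathbb R^n$ be an up-set. For $a\ge b\ge0$,*
$$\Pr[g^Tu\le-a,\ g\in D]\le e^{-(a^2-b^2)/2}\,\Pr[g^Tu\le-b,\ g\in D].$$

*Proof.* Let $s=a-b$. Since $su\ge0$, translation by $su$ maps the event on the left into the event on the right. On the former event, the normal density $\varphi$ satisfies
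$$\varphi(g)/\varphi(g+su)=e^{s\,g^Tu+s^2/2}\le e^{-sa+s^2/2}=e^{-(a^2-b^2)/2}.\qquad\square$$

*Proof of Theorem 2.* Let $D=\{g:N(\mathbf 1+\sigma'g)\le M\}$, which is an up-set. For a vertex $v\ne0$, put $u=v/\|v\|_2$ and $\rho=\|v\|_1/\|v\|_2\ge\sqrt d$. Then $v$ is a rival at noise level $\sigma$ exactly when $g^Tu\le-\rho/\sigma$. Apply Lemma 4 with $a=\rho/\sigma$ and $b=\rho/\sigma'$, and sum over $v$ as in the proof of Theorem 1. $\square$

Both exponents are optimal.

**Proposition 5.** *Fix $\varepsilon>0$. For each $\theta$, Theorem 1 becomes false if $\pi^\theta$ is replaced by $\pi^{(1+\varepsilon)\theta}$. For each $\sigma<\sigma'$, Theorem 2 becomes false if $d$ is replaced by $(1+\varepsilon)d$.*

*Proof.* Split $n=Lw$ coordinates into blocks $B_1,\dots,B_L$ of size $w$, and let
$$P=\mathrm{conv}\{0,\tfrac12\mathbf 1_{B_1},\dots,\tfrac12\mathbf 1_{B_L}\}.$$
For i.i.d. costs, the nonzero vertices are rivals independently, with probability $\pi$ under $c$ and some probability $\pi'$ under $c'$. Take $L=\lceil w/\pi\rceil$ and $M=w^2\pi'/\pi$, and let $w\to\infty$. Then $\Pr[N(c)\ge1]\ge1-e^{-w}\to1$. By Markov's inequality, $\Pr[N(c')>M]\le(w+1)/w^2\to0$.

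For Theorem 1, take costs in $\{0,1\}$ that vanish with a fixed probability $p\in(0,1)$ under $c$, and with probability $p^{1-\theta}$ under $c'$. Then $\pi=p^w$ and $M=w^2\pi^{-\theta}$. For Theorem 2, we have $d=w$, and the normal tail estimate gives $\ln M=(1+o(1))\frac w2(\sigma^{-2}-\sigma'^{-2})$. In both cases the strengthened error term would tend to $0$, a contradiction. $\square$

Now consider a sequence of polytopes $P_n$ with planted vertices. Its *$M_n$-list threshold* is the supremum of the noise levels ($p<1/2$, or $\sigma$) at which $\Pr[N(c)>M_n]\to0$. Its *LP threshold* is the supremum of those at which $\Pr[N(c)\ge1]\to0$.

**Corollary 6.** *Let $M_n\ge2$. The two thresholds are equal on the BSC if $\log M_n=o(\log(1/\pi_n))$ for every fixed $p<1/2$. They are equal on the Gaussian channel if $\log M_n=o(d_n)$.*

*Proof.* The list threshold is at least the LP threshold. Conversely, take a noise level below the list threshold. The list succeeds at some larger level. Apply Theorem 1 or 2 to these two levels; the error term tends to $0$ by hypothesis. $\square$

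The Gaussian example in Proposition 5 has $d=\Theta(\log n)$ and $M=\mathrm{poly}(n)$, and its two thresholds differ. So $o(d_n)$ cannot be replaced by $O(d_n)$.

We next turn to LDPC codes. Call a family of Tanner graphs an *expander family* if:

- the $n$ variable nodes have constant degree $\ell$, and the check degrees are bounded;
- every set $S$ of at most $\varepsilon n$ variable nodes has at least $\beta\ell|S|$ neighbors, for constants $\varepsilon>0$ and $\beta>2/3$ with $\beta\ell$ an integer.

Let $Q_n$ be the fundamental polytope. Its integral points are the codewords, and it is preserved by the reflection that moves a codeword to $0$ [8]. We use the following result.

**Fact** (Bazzi and Audah [1, Theorems 1.3 and 8.1]). *For an expander family and any $\eta>0$, there is $\alpha>0$ such that the $\lfloor\alpha n\rfloor$ largest coordinates of any nonzero $x\in Q_n$ sum to less than $\eta\|x\|_1$.*

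**Corollary 7.** *Take an expander family, any polytopes $P_n\subseteq Q_n$ containing all codewords, and any transmitted codewords. For all $0<p<q<1/2$ there is $\kappa>0$ such that, for large $n$,*
$$\Pr_{\mathrm{BSC}(q)}[\text{there are more than }e^{\kappa n}\text{ strict rivals}]\ \ge\ \Pr_{\mathrm{BSC}(p)}[\text{the LP fails}]-e^{-\kappa n}.$$
*Moreover, on the BSC the $M_n$-list threshold equals the LP threshold whenever $2\le M_n\le e^{o(n)}$.*

*Proof.* Fix any $p_1\in(0,1/2)$. Apply the Fact with $\eta=(1/2-p_1)/2$, and put $k=\lfloor\alpha n\rfloor$. Scale a nonzero vertex $v$ so that $\|v\|_1=1$. Outside its $k$ largest coordinates, every entry is at most $\eta/k$, so the squares of those entries sum to at most $\eta/k$.

If $v$ is a rival, the flipped positions carry mass at least $1/2$. At least $1/2-\eta=p_1+\eta$ of that mass lies outside the $k$ largest coordinates. On $\mathrm{BSC}(p_1)$, the flipped mass outside these coordinates has mean at most $p_1$. Hoeffding's inequality therefore gives
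$$\pi\le e^{-2\eta k}.\tag{3}$$
Together with Corollary 6, this proves the second claim.

For the first claim, take $p_1=(p+q)/2$. Obtain $\mathrm{BSC}(p_1)$ from $\mathrm{BSC}(p)$ by flipping each unflipped position with probability $\zeta=(p_1-p)/(1-p)$. Suppose the LP fails at level $p$, and fix a rival $v$, scaled as above. If $v$ is strict, it remains strict. Otherwise its unflipped positions carry mass $1/2>\eta$, so more than $k$ of them lie in its support. Then $v$ becomes strict except with probability at most $(1-\zeta)^k$.

Now apply the strict form of Theorem 1 from $p_1$ to $q$, with $\theta=1-\log q/\log p_1$ and $M=e^{\theta\eta k}$. By (3), the total loss in probability is at most $(1-\zeta)^k+e^{-\theta\eta k}$. Any sufficiently small $\kappa>0$ completes the proof. $\square$

When maximum likelihood decoding succeeds, all strict rivals are fractional. So if the LP fails with high probability at $p$, and maximum likelihood decoding succeeds with high probability at $q>p$, then at $q$ exponentially many fractional vertices precede the best integral one with high probability. This order of growth is the largest possible for $Q_n$, which has $O(n)$ inequalities and hence $2^{O(n)}$ vertices.

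This range of noise levels can be wide. With check degree $d_c$, the LP over $Q_n$ fails for $p>1/d_c$ [1, Lemma 3.1]. Under maximum likelihood decoding, random regular codes of fixed rate approach capacity as the degrees grow [10].

## 4 The rank of the best integral vertex

We now drop the assumption that there is a planted vertex to recover. Define
$$\mathrm{gap}(c)=\min_{x\in P\cap\{0,1\}^n}c^Tx-\min_{x\in P}c^Tx .$$
Let $C(c)$ be the number of vertices that are strictly cheaper than every integral vertex. These are the *confounding vertices* of [14]. Let $R\le\sqrt n$ be the Euclidean diameter of $P$.

We call $\xi$ a *noise vector of scale $\sigma$* if its coordinates are independent with mean zero, and either all are normal with variance $\sigma^2$ or each is supported in an interval of length $\sigma$. This includes the uniformly distributed weights in the experiments of [14].

**Theorem 8.** *Let $P\subseteq[0,1]^n$ have an integral vertex. Let $c=\mu+\xi$, where $\mu\in\mathbb R^n$ is arbitrary and $\xi$ is a noise vector of scale $\sigma$. For all $\Delta>0$ and $M\ge1$,*
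$$\Pr\big[\mathrm{gap}(c)\ge\mathrm{gap}(\mu)+\Delta\ \text{ and }\ C(c)\le M\big]\le4M\exp\Big(-\frac{\Delta^2}{8\sigma^2R^2}\Big).$$

We first extend Lemma 4 to bounded noise.

**Lemma 9.** *Let $\xi$ be a noise vector of scale $\sigma$, let $v\ge0$ satisfy $0<\|v\|_2\le R$, and let $D$ be an up-set. For $a\ge\delta>0$,*
$$\Pr[\xi^Tv\le-a,\ \xi\in D]\le2e^{-a\delta/(4\sigma^2R^2)}\,\Pr[\xi^Tv\le-a+\delta,\ \xi\in D].$$

*Proof.* The normal case follows from Lemma 4, since $a^2-(a-\delta)^2\ge a\delta$.

In the bounded case, let $\lambda=\delta/(2\sigma^2R^2)$. Let $\nu_i$ be the law of $\xi_i$, and define a probability measure $\tilde\nu_i$ by $d\tilde\nu_i(t)=e^{-\lambda v_it}\,d\nu_i(t)/Z_i$. Hoeffding's lemma gives $Z_i\le e^{\lambda^2v_i^2\sigma^2/8}$. Let $\tilde\xi$ have independent coordinates with laws $\tilde\nu_i$. Changing measure,
$$\Pr[\xi^Tv\le-a,\ \xi\in D]\le e^{-\lambda a+\lambda^2\sigma^2R^2/8}\,\Pr[\tilde\xi^Tv\le-a,\ \tilde\xi\in D].\tag{4}$$
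Since $a\ge\delta$, the exponent is at most $-a\delta/(4\sigma^2R^2)$.

We now couple $\tilde\xi$ with $\xi$. The density $f_i(t)=d\nu_i/d\tilde\nu_i=Z_ie^{\lambda v_it}$ is nondecreasing. On the supporting interval it is at least $e^{-\lambda v_i\sigma}\ge1-\lambda v_i\sigma$. Given $\tilde\xi_i=t$, keep this value with probability $\min(1,f_i(t))$. Otherwise resample it from the probability measure proportional to $(f_i-1)_+\,d\tilde\nu_i$. Doing this independently for each $i$ produces a vector with the law of $\xi$.

A resampled coordinate moves from a point with $f_i<1$ to a point with $f_i>1$. So it increases, and by at most $\sigma$. Given $\tilde\xi$, coordinate $i$ is resampled with probability at most $\lambda v_i\sigma$. Hence $\xi\ge\tilde\xi$ and
$$\mathbb E\big[(\xi-\tilde\xi)^Tv\mid\tilde\xi\big]\le\lambda\sigma^2R^2=\delta/2 .$$
By Markov's inequality, $(\xi-\tilde\xi)^Tv\le\delta$ with conditional probability at least $1/2$. As $D$ is an up-set, the probability on the right of (4) is at most $2\Pr[\xi^Tv\le-a+\delta,\ \xi\in D]$. $\square$

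*Proof of Theorem 8.* Reflect coordinates so that $0$ is a best integral vertex for $\mu$. This preserves the assumptions on $\xi$. Put $\Gamma=\mathrm{gap}(\mu)\ge0$ and $\delta=\Delta/2$. Every vertex satisfies $v\ge0$, $\|v\|_2\le R$, and $\mu^Tv\ge-\Gamma$.

The integral optimum for $c$ is at most $0$, so it lies in $(-j\delta,-(j-1)\delta]$ for exactly one integer $j\ge1$. Let $E_j$ be the part of the event in the theorem that has this value of $j$. Define the up-set
$$D_j=\{\xi:\text{at most }M\text{ vertices satisfy }(\mu+\xi)^Tv\le-j\delta\}.$$
On $E_j$, every vertex of cost at most $-j\delta$ is confounding, so $\xi\in D_j$. Also on $E_j$, some vertex $v\ne0$ has $c^Tv\le-(j+1)\delta-\Gamma$. Equivalently, $\xi^Tv\le-a_v$, where
$$a_v=(j+1)\delta+\Gamma+\mu^Tv\ge(j+1)\delta .$$
The weaker inequality $\xi^Tv\le-a_v+\delta$ still implies $c^Tv\le-j\delta$. With $z=e^{-\delta^2/(4\sigma^2R^2)}$, Lemma 9 therefore gives
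$$\Pr[E_j]\le2z^{j+1}\sum_{v\neq0}\Pr[c^Tv\le-j\delta,\ \xi\in D_j]\le2Mz^{j+1}.$$
If $z\le1/2$, the sum over $j\ge1$ is at most $4Mz^2$, which is the stated bound. If $z>1/2$, the stated bound exceeds $1$. $\square$

Suppose that the relaxation is tight for the noiseless costs $\mu$, as it is when $\mu=0$. Theorem 8 then says that, with probability at least $1-\varepsilon$, either $C(c)>M$ or the plain LP already gives the integral optimum value to within
$$\sigma\sqrt{8n\ln(4M/\varepsilon)} .$$
In particular, a gap of order $\sigma n$ comes with $e^{\Omega(n)}$ confounding vertices, outside an event of probability $e^{-\Omega(n)}$.

The scale $\sigma\sqrt{n\log M}$ cannot be lowered. For an integer $2\le M\le e^{n/8}$, the Gilbert–Varshamov bound gives $M$ binary words at pairwise Hamming distance at least $n/4$. Let $P$ be the convex hull of $0$ and these words multiplied by $1/2$. With $\mu=0$ and normal noise, $C(c)\le M$ always holds, while Sudakov's inequality gives $\mathbb E\,\mathrm{gap}(c)=\Omega(\sigma\sqrt{n\log M})$.

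Finally, a large rank does not by itself make branching slow. Let $P$ be the convex hull of $0$ and all points $(1/2,y)$, where $y\in\{0,1\}^{n-1}$ has weight $\lfloor n/10\rfloor$. On $\mathrm{BSC}(p)$ with $1/20<p<1/2$, the LP fails with high probability and $\pi=e^{-\Omega(n)}$. By Theorem 1, the rank of $0$ is exponential throughout this range. Yet one branch on the first coordinate finds $0$.

Thus, under the hypotheses of Corollary 6, polynomial rank cannot explain any success of branching beyond the LP threshold. An explanation would have to use finer information, such as the fractional patterns counted in [14] or the structure of the instance, as in [9].
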